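# Counting the false change-points of Poisson quasi-likelihood MDL in generalized integer-valued autoregressive models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the minimum description length (MDL) criterion with Poisson quasi-likelihood for generalized integer-valued autoregressive (GINAR) processes with finitely many, well separated change-points. Its consistency theory keeps fitted segments longer than a fraction of the sample size $n$, whereas the algorithm in use imposes only a fixed minimum span. We analyse the exact minimizer under a fixed span. A penalty $\beta\log n$ per change-point is consistent for some $\beta$ if and only if the generating functions of all counting and innovation variables are entire of finite order. Otherwise $n^{1-o(1)}$ change-points are selected. For Bernoulli and compound Poisson laws with positive mass at 1, the standard criterion is consistent if and only if $2K\le p+5$ in every regime, where $K$ is the largest batch size and $p$ the autoregressive order. For these laws we also find the exact growth exponent of the number of false change-points. For regular exponential tails of rate $\kappa$, as in negative binomial thinning with geometric innovations, the minimal penalty is $(2\kappa)^{-1}\log n\log\log n$.

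**Keywords:** GINAR($p$) model · multiple change-points · minimum description length · over-segmentation · minimal penalty

## 1 Introduction

Thinning models are a standard description of dependent counts. The GINAR process of Latour (1998) leaves the laws of both the counting variables and the innovations free. Sheng and Wang (2023) studied the following version with multiple change-points.

**Definition 1.** Let $0=\tau_0<\dots<\tau_{m^0+1}=n$. The MCP-GINAR process satisfies, in the $j$-th regime $R_j=(\tau_{j-1},\tau_j]$,
$$X_t=\sum_{k=1}^{p_j}\sum_{i=1}^{X_{t-k}}B_{t,k,i}+Z_t. \tag{1.1}$$
The counting variables $B_{t,k,i}$ and innovations $Z_t$ are independent and take values in $\{0,1,\dots\}$. The law of $B_{t,k,i}$ depends only on $(k,j)$ and has mean $\alpha_{k,j}$. The law of $Z_t$ depends only on $j$ and has mean $\gamma_j$.

Sheng and Wang estimate this model by the MDL criterion of Davis, Lee and Rodriguez-Yam (2006), with the Poisson quasi-likelihood as cost. Building on Davis and Yau (2013), they obtain consistency under moment conditions when fitted segments have length at least $\epsilon n$. Their genetic algorithm searches a much larger space. It accepts any number of segments, subject to a minimum span of 10 to 50 observations.

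Their simulations hint that this difference matters. In their consistency study, over-segmentation never occurs under binomial thinning. In one negative binomial design its frequency is 0.068, 0.069 and 0.067 at $n=500$, 1000 and 1500. We therefore ask: *for which counting and innovation laws is the minimizer over the larger space consistent, and how many change-points does it select when it is not?*

The closest results concern other settings. Diop and Kengne (2021) study penalized Poisson quasi-likelihood with a fixed bound on the number of segments. Zheng, Eckley and Fearnhead (2022) need no such bound, and obtain explicit consistent penalties for Gaussian noise. Cleynen and Lebarbier (2014) prove oracle inequalities for independent counts, using the correct likelihood and segments of length at least a multiple of $\log^2n$. They also observe that the Poisson loss isolates outliers in overdispersed data, a mechanism analysed for unbounded losses by Fearnhead and Rigaill (2019). For independent data, Shao (1995) and Kabluchko and Wang (2014) show that the largest standardized increment depends on the whole moment generating function. To our knowledge, neither the consistency boundary nor the number of false change-points has been determined for the present criterion.

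This article makes three contributions. First, we characterize, among all laws with finite means, those for which a logarithmic penalty can be consistent. Second, for Bernoulli and compound Poisson laws with mass at 1, we find the exact boundary, including the critical case, and the exact growth exponent beyond it. Third, for regular exponential tails we find the minimal penalty, in the spirit of Birgé and Massart (2007), and the logarithmic asymptotics of the number of change-points below it.

Section 2 introduces the quasi-likelihood and two indices of a count law. Section 3 states the results, Section 4 gives examples and Section 5 concludes. All proofs are in the Appendix.

## 2 Quasi-likelihood and tail indices for the GINAR($p$) model

### 2.1 Poisson quasi-likelihood

Fix a largest order $P\ge1$. For $0\le q\le P$ let
$$\Theta(q)=\Big\{\vartheta=(a_1,\dots,a_P,g)\in[0,\infty)^{P+1}:\ \sum_ka_k\le1,\ a_k=0\text{ for }k>q\Big\}.$$
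We use the closure of the usual parameter set so that minimizers exist. Put $W_t=(X_{t-1},\dots,X_{t-P},1)$, with fixed values of $X_t$ for $t\le0$. The Poisson quasi-log-likelihood (Ahmad and Francq, 2016) has terms
$$\ell_t(\vartheta)=X_t\log\xi_t(\vartheta)-\xi_t(\vartheta),\qquad \xi_t(\vartheta)=\vartheta\cdot W_t,$$
where $0\log0=0$.

### 2.2 Two indices of a count law

Let $Y$ be a count variable with mean $\mu_Y\in(0,\infty)$, and let $\Lambda_Y(s)=\log \mathrm Ee^{sY}$. Its *growth order* is
$$\rho(Y)=\limsup_{y\to\infty}\frac{y\log y}{-\log \mathrm P(Y=y)}.$$
This is finite exactly when the probability generating function is entire of finite order. It then equals that order, $\limsup_{s\to\infty}s^{-1}\log\Lambda_Y(s)$ (Boas, 1954, Theorem 2.2.2).

Its *Poisson scale* is
$$\phi(Y)=\inf\Big\{\phi\ge1:\ \Lambda_Y(s)\le\mu_Y\frac{e^{\phi s}-1}{\phi}\ \text{ for all }s\in\mathbb R\Big\}.$$
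The bound is the cumulant function of $\phi$ times a Poisson variable with mean $\mu_Y/\phi$. Thus $\phi(Y)$ is a Poisson counterpart of the constant in Shao's theorem. Leskelä and Välimaa (2025) study a related domination, in which the intensity varies and the jump size is fixed.

**Remark 1.** A compound Poisson law has $\Lambda_Y(s)=\sum_{k\ge1}c_k(e^{ks}-1)$ with $c_k\ge0$. Its *largest batch size* is $K(Y)=\sup\{k:c_k>0\}\le\infty$. Lemma 1 shows that $\rho(Y)=\phi(Y)=K(Y)$. For a Bernoulli law we set $K(Y)=1$.

## 3 Main result

***Assumptions:***

- The number $m^0\ge0$ and all laws are fixed, and $\tau_j=[\lambda_jn]$ with fixed $0=\lambda_0<\dots<\lambda_{m^0+1}=1$.
- For every $j$ we have $1\le p_j\le P$, $\alpha_{k,j}>0$ for $k\le p_j$, $\sum_k\alpha_{k,j}<1$ and $0<\gamma_j<\infty$.
- The vectors $\theta_j=(\alpha_{1,j},\dots,\alpha_{p_j,j},0,\dots,0,\gamma_j)$ satisfy $\theta_j\ne\theta_{j+1}$.
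- Either (1.1) runs through the change-points from fixed initial values, or the regimes are independent stationary stretches. The proofs cover both conventions.

***Notations:***

- $\mathcal Y_j$ is the set of counting and innovation laws of regime $j$.
- $\rho_j$, $\phi_j$ and $K_j$ are the maxima of $\rho$, $\phi$ and $K$ over $\mathcal Y_j$, and $d_j=(p_j+1)/2$.
- $\kappa=\sup\{s\ge0:\Lambda_Y(s)<\infty\text{ for all }Y\in\bigcup_j\mathcal Y_j\}$.
- "Whp" means with probability tending to one.

A candidate model is a partition of $\{1,\dots,n\}$ into intervals $I_1,\dots,I_{m+1}$, with orders $q_i\le P$ and parameters $\vartheta_i\in\Theta(q_i)$. The only restriction is $|I_i|\ge h(q_i)$, for an arbitrary fixed table of minimum spans $h(q)\ge1$. We write $h=\max_qh(q)$. For $0<b_n\le\log^2n$, define
$$\mathrm{MDL}=\log^+m+(m+1)b_n+\sum_{i=1}^{m+1}\Big\{\log^+q_i+\frac{q_i+1}2\log|I_i|-\sum_{t\in I_i}\ell_t(\vartheta_i)\Big\}. \tag{3.1}$$
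The criterion of Sheng and Wang has $b_n=\log n$.

Let $(\hat m,\hat\tau,\hat p,\hat\theta)$ be any minimizer. We call it *consistent* if whp $\hat m=m^0$ and $\hat p_j=p_j$ for all $j$, and if $\hat\tau_j/n\to\lambda_j$ and $\hat\theta_j\to\theta_j$ in probability.

In the first three theorems $b_n=\beta\log n$ with $\beta>0$, and
$$\chi_j(u)=\begin{cases}0,&u\le2\beta+d_j,\\[2pt] 1-\dfrac{2\beta}{u-d_j},&2\beta+d_j<u\le\infty.\end{cases}$$

**Theorem 1 (Consistency).** *If $\phi_j<2\beta+d_j$ for every $j$, the minimizer is consistent. Moreover, whp $\max_j|\hat\tau_j-\tau_j|\le(\log n)^C$ for a constant $C$.*

The next theorem requires no moments beyond the means.

**Theorem 2 (Dichotomy).** *For every $\varepsilon>0$, whp*
$$\max_j\chi_j(\rho_j)-\varepsilon\le\frac{\log(\hat m+1)}{\log n}\le\max_j\chi_j(\phi_j)+\varepsilon.$$
*If all counting and innovation laws have entire generating functions of finite order, the minimizer is consistent for all large $\beta$. Otherwise $\hat m=n^{1-o_p(1)}$ for every $\beta$.*

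For Bernoulli and compound Poisson laws the two bounds meet.

**Theorem 3 (Exact boundary and exponent).** *Suppose that every counting and innovation law is Bernoulli or compound Poisson, and has positive mass at 1. Then the minimizer is consistent if and only if $K_j\le2\beta+d_j$ for every $j$. In all cases,*
$$\frac{\log(\hat m+1)}{\log n}\xrightarrow{p}\max_j\chi_j(K_j).$$

For exponential tails we can identify the $o_p(1)$ term in Theorem 2 and repair the criterion.

**Theorem 4 (Minimal penalty).**

*(a) If $0<\kappa\le\infty$ and $\liminf b_n/(\log n\log\log n)>1/(2\kappa)$, the minimizer is consistent.*

*(b) Suppose that $0<\kappa<\infty$ and that one of the laws has the regular tail $\mathrm P(Y=y)=e^{-\kappa y+o(y)}$. If $\liminf b_n/\log n>0$ and $\limsup b_n/(\log n\log\log n)<1/(2\kappa)$, then*
$$\hat m=n\exp\Big\{-(2\kappa+o_p(1))\frac{b_n}{\log\log n}\Big\}.$$

**Remark 2.** The exponent has a simple interpretation. In a regime with largest batch size $K$, a burst that occurs once in every $l$ observations can gain about $K\log l$ in quasi-likelihood. Isolating it costs two change-points and one more long segment, about $2\beta\log n+d_j\log l$ in total. Gain and cost balance when $n/l=n^{\chi_j(K)}$. The main work is to show that no other segmentation does better.

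## 4 Examples

We take the standard penalty $b_n=\log n$.

### 4.1 Binomial thinning

With Poisson innovations, $K_j=1$. The minimizer is therefore consistent in the binomial designs of Sheng and Wang, even with minimum span one.

Now take a single INAR(1) regime with $Z_t=U_t+KV_t$, where $U_t$ and $V_t$ are independent Poisson variables with positive means. Theorem 3 gives the following.

| Batch size $K$ | 1, 2, 3 | 4 | 5 | any $K\ge4$ |
|---|---|---|---|---|
| $\hat m$ | $0$ whp | $n^{1/3+o_p(1)}$ | $n^{1/2+o_p(1)}$ | $n^{(K-3)/(K-1)+o_p(1)}$ |

The mean of $V_t$ does not enter. Inconsistency therefore occurs at innovation variance-to-mean ratios arbitrarily close to one.

### 4.2 Negative binomial thinning

Here all counting and innovation variables are geometric. Hence $\kappa=\log(1+1/\mu)$, where $\mu$ is the largest of their means. The design quoted in the Introduction has $\mu=2$, so
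$$\hat m=n\exp\Big\{-\big(2\log\tfrac32+o_p(1)\big)\frac{\log n}{\log\log n}\Big\}.$$
Its minimal penalty is about $1.23\log n\log\log n$.

The exact minimizer is likewise inconsistent in every negative binomial design of Sheng and Wang. This does not contradict their theorems, which concern segments of length at least $\epsilon n$. Since the asymptotics involve $\log\log n$, the display is not a numerical prediction at their sample sizes.

## 5 Conclusion and discussion

With segments proportional to $n$, moment conditions suffice for MDL with the Poisson quasi-likelihood. With a fixed minimum span, a logarithmic penalty works only for entire generating functions of finite order. By Theorem 4(a), the choice $b_n=\log n(\log\log n)^2$ is consistent whenever all laws have some exponential moment, and it requires no knowledge of those laws.

Two cases are not settled here. For laws with $\rho_j<\phi_j$, the bounds in Theorem 2 can differ. Theorem 4 does not cover penalties asymptotic to the minimal one. In addition, all results concern the exact minimizer, which a finite run of a genetic algorithm need not find.

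## Appendix

Throughout, $n$ is large, $L=\log n$ and $H=L^{10}$. The constants $c,C>0$ do not depend on $n$ and may change from line to line.

Let $T_j$ be $R_j$ without its first $P$ points. Under either convention, (1.1) gives the law of $X_t$ conditional on the observed past for $t\in T_j$. For an interval $I\subset T_j$ define the gain
$$G_I(\vartheta)=\sum_{t\in I}\{\ell_t(\vartheta)-\ell_t(\theta_j)\}.$$
A *piece* is a nonempty intersection of a segment of the minimizer with some $T_j$. It carries the parameter fitted on that segment. Every fitted intercept is at most $\max_tX_t$, because the quasi-likelihood decreases strictly in $g$ beyond that value.

Finally, put $F_s(\phi)=\int_0^se^{\phi v}\,dv$. This is nondecreasing in $\phi$ for every real $s$.

**Lemma 1.**

*(a) If $\Lambda_Y$ is finite at some point beyond $s_0>0$, there is $C$ with $\Lambda_Y(s)\le\mu_YF_s(C)$ for all $s\le s_0$.*

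*(b) We have $\rho(Y)\le\phi(Y)$, and $\rho(Y)<\infty$ implies $\phi(Y)<\infty$.*

*(c) A Bernoulli law has $\phi=1$. A compound Poisson law has $\rho=\phi=K(Y)$.*

*(d) Let $Y$ be as in Theorem 3, with $K(Y)\le K$ for an integer $K\ge2$. There is $\eta>0$ such that, for all large $S$, $\Lambda_Y(s)\le\mu_YF_s(K-\eta/S)$ for all $s\le S$.*

**Proof of Lemma 1.** (a) We have $\Lambda_Y''/\Lambda_Y'\le \mathrm E[Y^2e^{sY}]/\mathrm E[Ye^{sY}]$. The right side is nondecreasing in $s$, so it is at most some $C$ for $s\le s_0$. Thus $\Lambda_Y'(s)\le\mu_Ye^{Cs}$ on $[0,s_0]$, and the reverse inequality holds for $s\le0$. Integrate from $0$ to $s$.

(b) The inequality follows from the formula for the order in Section 2.2. If $\rho=\rho(Y)<\infty$, then $\Lambda_Y(s)\le e^{(\rho+1)s}\le\mu_YF_s(\rho+2)$ beyond some $s_0$. Part (a) covers $s\le s_0$.

(c) For a Bernoulli law, $\Lambda_Y(s)\le\mu_Y(e^s-1)$. For a compound Poisson law, $\Lambda_Y(s)=\sum_kkc_kF_s(k)$ and $\mu_Y=\sum_kkc_k$, so $\phi\le K(Y)$. Also $\Lambda_Y(s)\ge c_k(e^{ks}-1)$ for every $k$ and $s>0$, so $\rho\ge K(Y)$.

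(d) The law is Bernoulli or has $c_1>0$. Hence, for some $w\in[0,1)$,
$$\Lambda_Y(s)\le\mu_Y\{wF_s(K)+(1-w)F_s(K-1)\}=\mu_Y\int_0^se^{Kv+f(v)}\,dv,$$
where $f(v)=\log\{w+(1-w)e^{-v}\}$. The function $f$ is convex and decreasing, with $f(0)=0$. Put $\eta=-f(1)$ and take $S\ge\max\{1,\eta/(1-w)\}$. On $[0,S]$, convexity gives $f(v)\le vf(S)/S\le-\eta v/S$. For $v\le0$ it gives $f(v)\ge-(1-w)v\ge-\eta v/S$. Integration proves the claim for both signs of $s$. ∎

Next we show that unlikely strings of observations recur as often as their probabilities suggest. Fix $j$ and put $C_0=2P\{1+\gamma_j/(1-\sum_k\alpha_{k,j})\}$.

A *word* is a deterministic string of at most $L^3$ counts, possibly depending on $n$. It has *weight* $\pi\in(0,1]$ if, inside $T_j$, it follows with conditional probability at least $\pi$ any past whose last $P$ values sum to at most $C_0$.

**Lemma 2.** *Given a word of weight $\pi$, whp every interval in $T_j$ of length $\lceil L^6/\pi\rceil$ contains an occurrence of it.*

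**Proof of Lemma 2.** Since $\sum_k\alpha_{k,j}<1$ in every regime, the means $\mathrm EX_t$ are bounded. So whp $\max_tX_t\le n^2$.

An interval of the stated length contains at least $L^2/\pi$ disjoint blocks of length $2\lceil L^3\rceil$. Suppose that the $P$ values preceding a block are at most $n^2$. Conditional means approach $\gamma_j/(1-\sum_k\alpha_{k,j})$ geometrically. At the middle of the block, the sum of the last $P$ values therefore has conditional mean at most $C_0/2$. By Markov's inequality, the block contains the word with conditional probability at least $\pi/2$.

Consequently, the probability that all blocks fail while $\max_tX_t\le n^2$ is at most $e^{-L^2/2}$. Sum over at most $n$ intervals. ∎

We shall use two words. Fix $z\ge1$ in the support of the innovation of regime $j$. Take $Y\in\mathcal Y_j$ and $y$ in its support. Put $x=y$ if $Y$ is the innovation and $x=y+z$ otherwise, and suppose $x>z$.

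Each counting variable vanishes with positive probability, since its mean is below one. Hence $z$ follows any $P$ values with sum $\sigma$ with probability at least $e^{-C(1+\sigma)}$. Similarly, $x$ follows $P$ copies of $z$ with probability at least $c\,\mathrm P(Y=y)$. With powers denoting repetition,
$$z^P(xz^P)^rz^{rx}\ \text{ has weight }\ c\{\mathrm P(Y=y)e^{-Cx}\}^r, \tag{A.1}$$
$$z^{P+h}x\ \text{ has weight }\ c\,\mathrm P(Y=y). \tag{A.2}$$
Here $c$ and $C$ do not depend on $y$ or $r$.

**Lemma 3.** *Let $\kappa>0$. There is $C_1$ such that whp $\max_tX_t\le C_1L$ and the following hold for all $j$ and all intervals $I\subset T_j$. Write $u=|I|^{1/2}|\vartheta-\theta_j|$ and $\Theta_n=\{\vartheta\in\Theta(P):g\le C_1L\}$.*

*(a) $G_I(\vartheta)\le Hu-u^2/H$ if $\vartheta\in\Theta_n$ and $|I|\ge H$.*

*(b) $G_I(\vartheta)\le H^3$ if $\vartheta\in\Theta_n$.*

*(c) $|\nabla G_I(\vartheta)|\le H|I|^{1/2}(1+u)$ if $\vartheta\in[0,\infty)^{P+1}$ and $|\vartheta-\theta_j|\le\gamma_j/2$.*

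**Proof of Lemma 3.** Let $\Lambda_{k,j}$ be the cumulant function of the counting law at lag $k$ in regime $j$. Choose $s\in(0,\kappa)$ so small that $\sum_k\Lambda_{k,j}(s)<s$ for all $j$. Conditioning and Hölder's inequality give
$$\log \mathrm Ee^{sX_t}\le C+\sum_k\frac{\Lambda_{k,j}(s)}s\log \mathrm Ee^{sX_{t-k}}.$$
Thus $\mathrm Ee^{sX_t}$ is bounded for fixed initial values. The bound passes to stationary stretches by Fatou's lemma, as they are limits of processes started from zero. It follows that $\max_tX_t\le C_1L$ whp, and that $\|X_t\|_r\le Cr$ for $r\ge1$.

On $T_j$, each coordinate $D_t$ of $\nabla\ell_t(\theta_j)=(X_t/\xi_t(\theta_j)-1)W_t$ is a martingale difference with $\|D_t\|_r\le Cr^2$. For $r\ge2$, the inequality of Burkholder (1988) and Minkowski's inequality give
$$\Big\|\sum_ID_t\Big\|_r\le(r-1)\Big(\sum_I\|D_t\|_r^2\Big)^{1/2}.$$
Take $r=L$. By Markov's inequality, $|\nabla G_I(\theta_j)|\le CL^3|I|^{1/2}$ fails with probability $O(n^{-3})$. So whp it holds for all $I$.

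The Hessian is
$$\nabla^2G_I(\vartheta)=-\sum_{t\in I}X_tW_tW_t^{\mathsf T}/\xi_t(\vartheta)^2.$$
Its norm is at most $CL^3|I|$ in the region of (c), which proves (c).

For (a), apply Lemma 2 to (A.1) with $r=1$, a counting law $Y$ and a fixed $y\ge1$. Whp every $I$ with $|I|\ge H$ contains at least $c|I|L^{-7}$ disjoint copies of $z^Pxz^P$. At the last $P+1$ times of a copy, $X_t\ge1$ and the vectors $W_t$ form a fixed basis of $\mathbb R^{P+1}$. Since $\xi_t\le CL$ on $\Theta_n$, the Hessian is at most $-c|I|L^{-9}$ times the identity wherever $g>0$. Taylor's formula proves (a), and the case $g=0$ follows by taking limits.

Part (a) gives (b) when $|I|\ge H$. For shorter intervals use
$$\ell_t(\vartheta)-\ell_t(\theta_j)\le X_t\log(X_t/\gamma_j)+\xi_t(\theta_j), \tag{A.3}$$
which holds for all $\vartheta$ and whose right side is at most $CL^2$. ∎

In the next two lemmas we assume that $\kappa>0$ and that deterministic numbers $1\le\phi_{j,n}\le C\log L$ satisfy
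$$\Lambda_Y(s)\le\mu_YF_s(\phi_{j,n})\quad\text{for }Y\in\mathcal Y_j,\ s\le S_n/\phi_{j,n},\qquad S_n=\log(L\log L). \tag{A.4}$$
The *size* of a piece $J$ is the power of two $N$ with $N\le|J|<2N$. The piece is *long* if $N\ge H^7$, and *short* otherwise. Let $k_j$ be the number of pieces of $T_j$, and let $J_j^*$ be the first piece of largest size.

The next proof combines two known devices. One is a union bound for tempered likelihood ratios (Barron and Cover, 1991; van Erven et al., 2015). The other is the approximation of intervals on grids adapted to their lengths (Arias-Castro, Donoho and Huo, 2005). The sharp constant arises because only nonadjacent pieces pay for a location.

**Lemma 4.** *Whp the following hold for every $j$.*

*(a) The parameter of a long piece $J\subset T_j$ satisfies $|\vartheta-\theta_j|\le4H^2|J|^{-1/2}$.*

*(b) There is a set $A_j$ of long pieces of $T_j$, not containing $J_j^*$, such that no two members of $A_j\cup\{J_j^*\}$ are adjacent, and the pieces $J_i$ of $T_j$ and their parameters $\vartheta_i$ satisfy*
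$$\sum_{i=1}^{k_j}G_{J_i}(\vartheta_i)\le\phi_{j,n}\sum_{J\in A_j}\log|J|+Ck_j(\log L)^2.$$

**Proof of Lemma 4.** Work on the event of Lemma 3, on which all fitted parameters lie in $\Theta_n$.

(a) Take a central subinterval $J'$ with $|J|/4\le|J'|\le|J|/2$. Make it a separate segment with order $p_j$ and parameter $\theta_j$. The penalty rises by at most $2b_n+CL\le H$, so optimality gives $G_{J'}(\vartheta)\ge-H$. Lemma 3(a) then gives $|J'|^{1/2}|\vartheta-\theta_j|\le2H^2$.

(b) *Step 1: rounding.* For a piece $J$ of size $N$, put $D=\lceil N/H^7\rceil$. Let $J^\circ$ be the largest subinterval $(v,v']$ of $J$ with $v,v'\in D\mathbb Z$. Obtain $\vartheta^\circ$ by rounding each coordinate of $\vartheta$ upwards. Use the mesh $H^{-8}$ for short pieces and $H^{-4}N^{-1/2}$ for long ones. We claim that
$$G_J(\vartheta)\le G_{J^\circ}(\vartheta^\circ)+1. \tag{A.5}$$

For a short piece, $J^\circ=J$. The logarithmic terms do not decrease, and the linear terms lose at most $2H^7\cdot H^{-8}\cdot CL=o(1)$.

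For a long piece, each of the two removed ends has length below $N/H^7$. By (a), it has $u\le4H^{-3/2}$. By Lemma 3(c), its gain is at most $Hu(1+u)=o(1)$. The same lemma shows that rounding changes the gain on $J^\circ$ by at most $CH^3N^{1/2}\cdot H^{-4}N^{-1/2}=o(1)$. This proves (A.5).

In both cases, given $N$, the vector $\vartheta^\circ$ lies in a deterministic set of at most $L^C$ points.

*Step 2: counting.* Fix $k$ and sizes $N_1,\dots,N_k$, and let $i^*$ be the first index of largest size. We count the rounded configurations $(J_i^\circ,\vartheta_i^\circ)_{i\le k}$ that can arise from partitions of $T_j$ with these sizes.

The left endpoint of $J_1^\circ$ is determined. Given one endpoint of $J_i^\circ$, the other has at most $3H^7$ possible values. Given the right endpoint $v$ of $J_i^\circ$, the left endpoint of $J_{i+1}^\circ$ is a multiple of $D_{i+1}$ in $[v,v+D_i+D_{i+1})$. The number of its possible values is at most
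$$D_i/D_{i+1}+2\le4\max(1,N_i/N_{i+1}).$$
Proceed from the left up to $i^*$, and symmetrically from the right down to $i^*+1$. This gives at most $L^{C_2k}e^{\mathcal E}$ configurations, where $C_2$ is a constant and
$$\mathcal E=\sum_{i<i^*}\log^+\frac{N_i}{N_{i+1}}+\sum_{i>i^*}\log^+\frac{N_i}{N_{i-1}}.$$

*Step 3: union bound.* Fix a configuration and write $\phi=\phi_{j,n}$. For $t\in J_i^\circ$ put
$$\omega_t=\min\{\xi_t(\vartheta_i^\circ)/\xi_t(\theta_j),\ L\log L\},$$
and put $\omega_t=1$ elsewhere. This is a function of the past. Apply (A.4) to each summand of (1.1) with $s=\phi^{-1}\log\omega_t$, letting $s\to-\infty$ if $\omega_t=0$. We obtain
$$\mathrm E[\omega_t^{X_t/\phi}\mid\text{past}]\le\exp\{\xi_t(\theta_j)(\omega_t-1)/\phi\}.$$
Hence the product
$$\prod_{t\in T_j}\omega_t^{X_t/\phi}\exp\{-\xi_t(\theta_j)(\omega_t-1)/\phi\}$$
has mean at most one.

On the event of Lemma 3 the ratios defining $\omega_t$ are at most $CL$. The product then equals $\exp\{\phi^{-1}\sum_iG_{J_i^\circ}(\vartheta_i^\circ)\}$. There are at most $(2L)^k$ vectors of sizes. By Markov's inequality, outside a further event of probability at most $\sum_{k\ge1}(2L)^kL^{-2k}=o(1)$, all configurations satisfy
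$$\sum_iG_{J_i^\circ}(\vartheta_i^\circ)\le\phi\{\mathcal E+(C_2+2)k\log L\}. \tag{A.6}$$

*Step 4: telescoping.* In $N_1,\dots,N_{i^*}$, consider the maximal strictly decreasing runs with at least two terms. They are disjoint and do not contain $i^*$. A run starting at $i$ contributes at most $\log N_i$ to $\mathcal E$. Treat $N_k,N_{k-1},\dots,N_{i^*}$ in the same way.

The starting indices of all these runs, together with $i^*$, are pairwise nonadjacent. Let $A_j$ consist of the long pieces at the starting indices. Each short one contributes at most $7\log H$, so
$$\mathcal E\le\sum_{J\in A_j}\log|J|+Ck\log L.$$
Combine this with (A.5), (A.6) and $\phi\le C\log L$. ∎

**Lemma 5.** *Put $\nu=\hat m-m^0$ and $\psi_n=\max_j(\phi_{j,n}-d_j)_+$. Whp one of the following holds.*

*(i) $\nu=0$, and for all $j$ we have $\hat p_j=p_j$, $|\hat\tau_j-\tau_j|\le3H^7$ and $|\hat\theta_j-\theta_j|\le CH^2n^{-1/2}$.*

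*(ii) $\nu\ge1$ and*
$$2b_n\le\psi_n\log(n/\nu)+C(\log L)^2. \tag{A.7}$$

**Proof of Lemma 5.** By Lemma 4(a), a long piece of $T_j$ has parameter $\theta_j+o(1)$, uniformly. Its fitted order is therefore at least $p_j$.

Distinct long pieces lie in distinct fitted segments. Indeed, a segment with long pieces in two regimes would have long pieces in two consecutive regimes, contradicting $\theta_j\ne\theta_{j+1}$.

Let $A=\bigcup_jA_j$. We first show that
$$\nu\ge2|A|. \tag{A.8}$$
Suppose that all $J_j^*$ are long, and list them together with the members of $A$ from left to right. Consecutive entries are separated by at least two change-points within a regime, and by at least one between regimes. This gives (A.8). If instead some $J_j^*$ is short, then $A_j$ is empty and $k_j\ge cn/H^7>m^0$. Every other regime $j'$ has $k_{j'}-1\ge2|A_{j'}|$. So (A.8) follows from $\hat m\ge\sum_j(k_j-1)$.

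Next, $|J_j^*|\ge|T_j|/(2k_j)$, and $\log|J_j^*|\le C\log L$ if this piece is short. All penalty terms are nonnegative. The penalty of the minimizer is therefore at least
$$(\hat m+1)b_n+\sum_jd_j\Big\{L-\log k_j-C\log L+\sum_{J\in A_j}\log|J|\Big\}.$$
The penalty of the true model is at most $(m^0+1)b_n+\sum_jd_jL+C$.

There are $P(m^0+1)$ times outside $\bigcup_jT_j$. By (A.3) their total gain is bounded above by a tight variable, so whp it is at most $\log L$. Also $\sum_jk_j\le\hat m+m^0+1$. Comparing the minimizer with the true model and using Lemma 4(b), we get
$$\nu b_n\le\psi_n\sum_{J\in A}\log|J|+C(\hat m+1)(\log L)^2. \tag{A.9}$$

Suppose $\nu\ge1$. The pieces in $A$ are disjoint, and $v\mapsto v\log(en/v)$ increases on $(0,n]$. By concavity of the logarithm and (A.8),
$$\sum_{J\in A}\log|J|\le\frac\nu2\log\frac{2en}\nu.$$
Since $\hat m+1\le(m^0+2)\nu$, dividing (A.9) by $\nu/2$ gives (A.7).

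Suppose $\nu=0$. Then $A$ is empty and $|J_j^*|\ge cn$ for every $j$. So the $j$-th fitted segment contains $J_j^*$ and no other long piece. This gives the bound on $\hat\tau_j$, and Lemma 4(a) gives the bound on $\hat\theta_j$. If some $\hat p_j>p_j$, the penalty bound gains a further $\frac12\log(cn)$. Then (A.9) becomes $\frac12\log(cn)\le C(\log L)^2$, which is false. ∎

The last lemma turns recurring words into change-points. For an interval $V$, let
$$\Gamma_V(\vartheta)=\sup_{g>0}\sum_{t\in V}\{X_t\log g-g-\ell_t(\vartheta)\}.$$

**Lemma 6.** *Consider a word of weight $\pi$ in regime $j$ and a number $\Delta$. Suppose that one of the following holds.*

*(a) $\kappa>0$, and every occurrence of the word contains an interval $V$ with $|V|\ge h$ and $\Gamma_V(\theta_j)\ge\Delta$. In this case put $d=d_j$.*

*(b) For every $\vartheta\in\Theta(P)$, every occurrence contains an interval $V$ with $|V|\ge h$ and $\Gamma_V(\vartheta)\ge\Delta$. In this case put $d=(P+1)/2$.*

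*If $\Delta\ge2b_n+d\log(1/\pi)+(\log L)^2$, then whp $\hat m+1\ge n\pi/H^4$.*

**Proof of Lemma 6.** Put $l=\lceil L^6/\pi\rceil$ and $M=\lceil H^3\rceil$. Work on the event of Lemma 2, and in case (a) also on that of Lemma 3.

Suppose that a piece of $T_j$, with parameter $\vartheta$, contains $2M+3$ consecutive blocks of length $l$. Let $Q$ be the union of the inner $2M+1$ blocks. In the second, fourth, …, $2M$-th block of $Q$, choose an interval $V$ as in the hypothesis. These $M$ intervals leave $M+1$ gaps in $Q$, each of length between $l$ and $3l$.

Make each $V$ a segment of order one, with $a_1=0$ and the best intercept. Make each gap a segment as well. In case (a) give the gaps order $p_j$ and parameter $\theta_j$. In case (b) let them keep the old order and parameter. Keep the old fit on both sides of $Q$. All minimum spans are respected.

There are $2M+2$ new change-points, and $|V|\le L^3$. So the penalty rises by at most
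$$M\{2b_n+d\log(1/\pi)+C\log L\}+CL^2.$$
In case (b), the quasi-likelihood rises by at least $M\Delta$. In case (a), it rises by at least $M\Delta-G_Q(\vartheta)\ge M\Delta-H^3$, by Lemma 3(b). Either way the criterion strictly decreases, a contradiction.

All pieces of $T_j$ are therefore shorter than $(2M+3)l$, so there are at least $n\pi/H^4$ of them. ∎

**Proof of Theorem 1.** Since all $\phi_j$ are finite, $\kappa=\infty$ and (A.4) holds with $\phi_{j,n}=\phi_j$. Then $\psi_n$ is a constant below $2\beta$, so (A.7) is impossible. Hence whp case (i) of Lemma 5 holds. ∎

**Proof of Theorem 2.** *Upper bound.* There is nothing to prove if some $\phi_j=\infty$. Otherwise apply Lemma 5 with $\phi_{j,n}=\phi_j$ and $\psi=\max_j(\phi_j-d_j)_+$. Whp either $\nu=0$, or $\psi>0$ and $\log\nu\le(1-2\beta/\psi)L+o(L)$. This is the stated bound.

*Lower bound.* Take $j$ with $\rho_j>2\beta+d_j$, and $Y\in\mathcal Y_j$ with $\rho(Y)=\rho_j$. The word (A.1) has weight $ce^{-rc_x}$, where $c_x=-\log \mathrm P(Y=y)+Cx$. By the definition of $\rho$, along some sequence $y\to\infty$,
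$$x\log x/c_x\to\rho_j. \tag{A.10}$$

For $\vartheta\in\Theta(P)$, let $v=g+z\sum_ka_k$ be its prediction after $z^P$. Compare $\vartheta$ with the constant prediction $x$. The constant gains at least $x\log(x/v)-x$ at each letter $x$. It loses at most $x$ at each letter $z$, since there $\ell_t(\vartheta)\le z\log z-z$. So the part $V_1$ of the word that spells $(xz^P)^r$ satisfies
$$\Gamma_{V_1}(\vartheta)\ge r\{x\log(x/v)-(P+1)x\}. \tag{A.11}$$

First suppose that all laws have finite growth order, so that $\kappa=\infty$. Choose $\rho'\in(2\beta+d_j,\rho_j)$ and $\delta>2\beta/(\rho'-d_j)$. For $\vartheta=\theta_j$, the value $v$ is a constant. By (A.10) and (A.11), we can fix $y$ such that $\Gamma_{V_1}(\theta_j)\ge\rho'rc_x$.

Take $r=\lceil\delta L/c_x\rceil$. The word has length $O(L)$, and $|V_1|\ge h$ for large $n$. Moreover $\log(1/\pi)=\delta L+O(1)$, and we may take $\Delta=\rho'\delta L$. Lemma 6(a) gives $\hat m+1\ge n^{1-\delta-o(1)}$ whp. Let $\rho'\uparrow\rho_j$ and $\delta\downarrow2\beta/(\rho_j-d_j)$.

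Now suppose that some $\rho_j=\infty$, and use that regime. If $v\le\sqrt x$ and $x$ is large, (A.11) is at least $\frac13rx\log x$. If $v>\sqrt x$, use the final part $V_2$, which spells $z^{rx}$, with the constant prediction $z$. For large $x$,
$$\Gamma_{V_2}(\vartheta)\ge rx\{v-z-z\log(v/z)\}\ge\tfrac12rx\sqrt x\ge\tfrac13rx\log x.$$
Given $\delta>0$, choose $\rho'>(P+1)/2+2\beta/\delta$. By (A.10), fix a large $y$ with $\frac13x\log x\ge\rho'c_x$. With $r$ and $\Delta$ as before, Lemma 6(b) gives $\hat m+1\ge n^{1-\delta-o(1)}$ whp. As $\delta$ is arbitrary, $\hat m=n^{1-o_p(1)}$.

Finally, if all $\rho_j$ are finite, so are all $\phi_j$, by Lemma 1(b). Theorem 1 then gives consistency for large $\beta$. ∎

**Proof of Theorem 3.** The function $\chi_j$ vanishes on $[0,1]$. So Lemma 1(b) and (c) give $\chi_j(\rho_j)=\chi_j(\phi_j)=\chi_j(K_j)$, and the limit follows from Theorem 2. The limit is positive if some $K_j>2\beta+d_j$, and then the minimizer is inconsistent.

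Suppose $K_j\le2\beta+d_j$ for all $j$. In regimes with strict inequality take $\phi_{j,n}=K_j$. In regimes with equality we have $K_j\ge2$, and Lemma 1(d) shows that (A.4) holds with $\phi_{j,n}=K_j-\eta/S_n$ for some $\eta>0$.

Hence $\psi_n\le2\beta-\eta/S_n$ for large $n$. Inequality (A.7) would give $\eta L/S_n\le C(\log L)^2$, which is false. So whp case (i) of Lemma 5 holds. ∎

**Proof of Theorem 4.** Fix $\kappa'\in(0,\kappa)$. By Lemma 1(a), condition (A.4) holds for large $n$ with $\phi_{j,n}=S_n/\kappa'\sim(\log L)/\kappa'$. In both parts $b_n\ge cL$, so (A.7) implies
$$\log(n/\nu)\ge(2\kappa'-o(1))\,b_n/\log L. \tag{A.12}$$

(a) Choose $\kappa'$ so that the right side of (A.12) eventually exceeds $L$. This excludes case (ii) of Lemma 5.

(b) Fix $\varepsilon>0$. Use the word (A.2) for the law with the regular tail, with
$$y=\lceil2(1+\varepsilon)b_n/\log L\rceil.$$
Then $cL/\log L\le y\le CL$, so $\log x\sim\log L$.

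Let $V$ consist of the last $h$ letters of the word. As in (A.11),
$$\Gamma_V(\theta_j)\ge x\log x-Cx=(2+2\varepsilon+o(1))b_n.$$
Also $\log(1/\pi)=(\kappa+o(1))y=o(b_n)$. Lemma 6(a) gives, whp,
$$\log\frac n{\hat m+1}\le(2\kappa(1+\varepsilon)+o(1))\frac{b_n}{\log L}.$$
For small $\varepsilon$, the right side is at most $(1-c)L$. Thus $\hat m\to\infty$ and $\nu/\hat m\to1$ in probability, and whp (A.12) applies. Let $\varepsilon\downarrow0$ and $\kappa'\uparrow\kappa$. ∎
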